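# Channel Doubling in Encoder–Decoder Networks: Optimal Widths for the Two-Phase Lattice Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder–decoder networks for image segmentation have been interpreted as multigrid schemes for the Potts model, and they usually double their channels at each downsampling. We ask how wide such a network must be in order to minimize the Potts energy. We consider two phases on the four-neighbor pixel grid, with integer costs and an integer length weight $\lambda$. We construct a ReLU network with a single V-cycle that returns a global minimizer for every input and has $O\big(\log\binom{4^j+\lambda2^j}{4^j}\big)$ channels at grid level $j$. For $2^j\ge\lambda$, this is of order $\lambda2^j\log(2^{j+1}/\lambda)$. Every exact single V-cycle with a bounded receptive radius per level needs this many bits per cell, up to a constant factor, except at a bounded number of coarsest levels. If a small relative error $\delta$ is allowed in expectation over a random shift of the image, the optimal width is $\min\{4^j,\lambda2^j,1/\delta\}$, up to polylogarithmic factors. In three dimensions, an exact single V-cycle needs order $8^j$ bits. The construction rests on the fact that the boundary energy of a planar block is a polypositroid, whose variables can be eliminated by a min-plus Schur complement.

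## 1 Introduction

Much of present-day image segmentation is done by convolutional networks with an encoder and a decoder. Their widths are set by a rule of thumb. UNet [3] doubles the number of channels whenever the resolution is halved, and nnU-Net [4] doubles it until a cap is reached. The rule is disputed: PocketNet [5] argues, by analogy with multigrid methods, that a constant width should suffice.

Tai, Liu and Chan [1] gave a model-based account of these architectures. Their PottsMGNet is a multigrid splitting scheme for a control problem built on the Potts model, and UNet corresponds to one time step of such a scheme [2]. One aim of [1] is to guide the choice of layers and neurons. However, the scheme can be written down with any channel numbers, and its error estimate concerns linear operators and small time steps. This leaves open whether one pass through an encoder and a decoder can solve the Potts model, and at what width.

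The two-phase Potts model on a grid is a minimum cut problem [6], which can be solved in nearly linear time [7]. A network faces an additional restriction. It must summarize a block of pixels by one feature vector before it knows the rest of the image. The relevant object is the least energy of the block as a function of the labels on its boundary. For an $s\times s$ block, this function has $2^{4s}$ values. Even its analogue for linear elliptic equations, the Schur complement used in nested dissection [8], has order $s^2$ entries, as many as the block has pixels.

In this paper, we show that for integer data and fixed $\lambda$, order $s\log s$ bits describe this function, and that the descriptions of adjacent blocks can be merged within the same space. The main results are as follows.

- One V-cycle of a ReLU network computes a global minimizer of the planar two-phase lattice Potts model. Its width is optimal up to a constant factor among single V-cycles with a bounded receptive radius per level, at all but a bounded number of levels. Lower bounds on width are counted in bits. For fixed $\lambda$, the optimal growth factor per level is asymptotically two.
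- For a small expected relative error $\delta$, the optimal width levels off at $1/\delta$, up to polylogarithmic factors.
- Using $K$ cycles does not remove the need for growth. Level $j$ still requires order $K^{-3}\min\{2^j,1/\delta\}$ bits.
- The compression is a planar phenomenon. In three dimensions, an exact single V-cycle needs a number of bits proportional to the volume of a cell.

Several lines of earlier work are close to ours. Universal approximation theorems for the flows behind such networks are proved in [10, 11]. Hertrich and Sering [12] compute maximum flows with ReLU networks of polynomial size, which are not subject to a multigrid bottleneck. Communication arguments give lower bounds for message-passing networks [13] and pyramid computers [14], and bandwidth proportional to perimeter appears in fat-trees [15].

Planar graphs with $k$ terminals on one face have exact cut sparsifiers of size $O(k^2)$ [16]. Approximate planar sparsifiers are given in [17], and directed boundary distances are characterized by the Monge property in [18]. Sparse second differences are used to compress planar distances in [19]. These results do not directly cover the Potts model, whose data term joins every pixel to a source or a sink. We use instead the polypositroids of Lam and Postnikov [9], including their parametrization by balanced digraphs. The random shift and the coarsening of boundaries follow Arora [20]. To our knowledge, the compressed elimination scheme and the width bounds below are new.

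Section 2 recalls the model, and Section 3 states the width problem and the theorems. Section 4 presents the solver, and Section 5 realizes it as a network. Section 6 compares it with existing networks, and Section 7 concludes. The remaining proofs are in the appendices.

**Notation:** Logarithms have base two, and distances are in the maximum norm. We write $[k]=\{1,\dots,k\}$, and intervals such as $(a,b]$ consist of integers. For a vector or matrix $z$, the sum of its entries over a set $I$ is $z(I)$. The constant labelings are $\mathbf 0$ and $\mathbf 1$. Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, are absolute.

## 2 Introduction to the lattice Potts model

Let $n=2^J$ and $\Omega=\{0,\dots,n-1\}^2$. A pixel $x$ is drawn as the unit square with lower left corner $x$. Fix an integer $\lambda\ge1$. The input is a pair of costs $g_0,g_1:\Omega\to\mathbb Z_{\ge0}$. A segmentation $u:\Omega\to\{0,1\}$ has energy

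$$E(u)=\sum_{x\in\Omega}g_{u(x)}(x)+\lambda\,\mathrm{Per}(u),\tag{1}$$

where $\mathrm{Per}(u)$ counts the pairs of pixels in $\Omega$ that share a side and have different labels. We write $E^*=\min E$ and $g=g_1-g_0$.

**Remark 2.1.** Energy (1) is the classical graph cut form of the model in [1]. Our theorems do not address the Euclidean perimeter or its Gaussian approximation.

## 3 A width problem for the Potts model

### 3.1 Multigrids and networks

We pad the image with zero costs to the canvas $-\xi+\{0,\dots,2n-1\}^2$, where the shift $\xi$ is uniform on $\{0,\dots,n-1\}^2$. The *data* at a pixel are its costs and the indicator of $\Omega$. For $0\le j\le J+1$, the grid $\mathcal T^j$ divides the canvas into cells of side $2^j$.

Let $r\ge0$ be an integer. For $Q\in\mathcal T^j$, let $Q^+$ be the concentric square of side $(2r+1)2^j$. A *V-cycle of reach $r$* computes features as follows.

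- The encoder feature $v^j(Q)$ is a function of $v^{j-1}$ on $Q^+$, or of the data on $Q^+$ if $j=0$.
- The decoder feature $\bar v^j(Q)$ is a function of $v^j$ on $Q^+$ and, if $j\le J$, of $\bar v^{j+1}$ on the cells meeting $Q^+$.

In a network with $K$ cycles, the features $\bar v^0$ of each cycle are appended to the data of later cycles. The label $u(x)$ is a function of the last $\bar v^0(x)$. All these functions are arbitrary, so depth and activations are unrestricted. They may also depend on random choices that are independent of the input.

Level $j$ has *width $\beta_j$ bits* if, once the random choices are fixed, each $v^j(Q)$ takes at most $2^{\beta_j}$ values. Thus $c_j$ channels of $p$ bits give $\beta_j=c_jp$, and an omitted level has $\beta_j=0$. The network is *$\delta$-accurate* if

$$\mathbb E\,E(u)\le(1+\delta)E^*\qquad\text{for all }g_0,g_1.$$

A *ReLU V-cycle* consists of $1\times1$ convolutions with ReLU activations, $2\times2$ convolutions of stride two for downsampling, $2\times2$ transposed convolutions for upsampling, and skip connections by concatenation. It has reach zero, and its only random choice is $\xi$. If it is $0$-accurate, it returns a global minimizer for every shift.

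### 3.2 The optimal widths

Define

$$B_\lambda(s)=\log\binom{s^2+\lambda s}{s^2}\asymp\begin{cases}s^2\log(2\lambda/s),&s\le\lambda,\\ \lambda s\log(2s/\lambda),&s\ge\lambda.\end{cases}\tag{2}$$

Set $W_j=B_\lambda(2^j)$ if $\delta=0$. If $0<\delta\le1$, set

$$W_j=\min\Big\{B_\lambda(2^j),\ \frac{j+1}{\delta}\log^5\frac{j+2}{\delta}+\log(2\lambda)\Big\}.$$

**Theorem 3.1.** *For every $n$, $\lambda$ and $\delta\in[0,1]$, there is a $\delta$-accurate ReLU V-cycle whose level $j$ has at most $CW_j$ channels in every layer and at most $CW_j^C$ layers. Its features $v^j$ are binary. The weights at levels $j\le J$ do not depend on $n$.*

**Theorem 3.2.** *Let $0\le\delta\le1/400$, and consider a $\delta$-accurate network with $K$ cycles and reach $r$. Put $c_r=c/(2r+1)^2$. For every level with $40K(2r+1)2^j\le n$, the following hold, with $1/0=\infty$.*

1. *If $K=1$ and $\delta=0$, then $\beta_j\ge c_rB_\lambda(2^j)$.*
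2. *If $K=1$, then $\beta_j\ge c_r\min\{4^j,\lambda2^j,1/\delta\}$.*
3. *For any $K$, we have $\beta_j\ge c_rK^{-3}\min\{2^j,1/\delta\}$.*

For fixed reach, the optimal width of an exact V-cycle at these levels is therefore $B_\lambda(2^j)$, up to a constant factor. For $\delta>0$, Theorem 3.1 and part 2 differ by a factor of at most $Cc_r^{-1}\log^6(2^{j+1}\lambda/\delta)$.

The next theorem shows that the size of a cell's boundary does not by itself account for this result.

**Theorem 3.3.** *Make the same definitions on $\{0,\dots,n-1\}^3$, with six neighbors and cubic cells. For every $\lambda\ge1$, a $0$-accurate single V-cycle of reach $r$ satisfies $\beta_j\ge c\,8^j/(2r+1)^3$ whenever $40(2r+1)2^j\le n$.*

The three theorems are proved in Appendix C.

## 4 A V-cycle solver

### 4.1 Boundary energies

A function $F:\{0,1\}^k\to\mathbb R$ is submodular if $F(\sigma\wedge\tau)+F(\sigma\vee\tau)\le F(\sigma)+F(\tau)$. Its base polytope is

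$$\mathcal B(F)=\{z\in\mathbb R^k:\ z\cdot\sigma\le F(\sigma)-F(\mathbf 0)\text{ for all }\sigma,\text{ with equality at }\sigma=\mathbf 1\}.$$

Switching the variables from $0$ to $1$ in some order, and recording the increments of $F$, gives a *greedy vector*. By Edmonds' theorem [21], the greedy vectors are exactly the vertices of $\mathcal B(F)$. In particular,

$$F(\sigma)-F(\mathbf 0)=\max_{z\in\mathcal B(F)}z\cdot\sigma.\tag{3}$$

Put $\|F\|=\sum_i\max_{z\in\mathcal B(F)}|z_i|$. This is the sum of the Lipschitz constants of $F$ in its separate variables.

Write $\psi_b=z((0,b])$ for $0\le b\le k$. The *table* of $F$ is

$$h(a,b)=\max_{z\in\mathcal B(F)}(\psi_b-\psi_a)=\begin{cases}F(\mathbf 1_{(a,b]})-F(\mathbf 0),&a\le b,\\ F(\mathbf 1-\mathbf 1_{(b,a]})-F(\mathbf 1),&a\ge b.\end{cases}\tag{4}$$

It satisfies the triangle inequality. Let $\mathcal P_k$ consist of the submodular $F$ for which the inequalities $\psi_b-\psi_a\le h(a,b)$ define $\mathcal B(F)$. Equivalently, $\mathcal B(F)$ is defined by its equation and by the inequalities for *arcs*, meaning intervals in the cyclic order of $[k]$. Such polytopes are called polypositroids [9].

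Let $\mathcal P=\bigcup_k\mathcal P_k$. By (3), a function in $\mathcal P$ is determined by its table and its value at $\mathbf 0$. Every submodular function of at most three variables is in $\mathcal P$.

**Lemma 4.1.** *The class $\mathcal P$ is closed under the following operations:*

- *(a) adding an affine function, or rotating the variables cyclically;*
- *(b) forming $F(\sigma)+F'(\sigma')$ on the concatenated variables;*
- *(c) identifying the last two variables;*
- *(d) setting the last variable to $0$, setting it to $1$, or minimizing over it.*

*In (d), let $\alpha^-=-h(k,k-1)$ and $\alpha^+=h(k-1,k)$. The new table is*

$$h'(a,b)=\min\{h(a,b),\ h(a,k-1)+\alpha+h(k,b),\ h(a,k)-\alpha+h(k-1,b)\},\tag{5}$$

*where $\alpha$ is, respectively, $\alpha^-$, $\alpha^+$, or the median of $\alpha^-,0,\alpha^+$.*

*In every operation, a new table entry is obtained from $O(1)$ old entries and, in (a), a sum of coefficients. The quantity $\|\cdot\|$ is additive in (b) and does not increase in (c) or (d).*

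Lemma 4.1 permits *gluing*. If $F(\sigma,\eta_1,\dots,\eta_p)$ and $F'(\eta_p,\dots,\eta_1,\tau)$ are in $\mathcal P$, then so is $\min_\eta(F+F')$, as a function of $(\sigma,\tau)$. Indeed, concatenate the functions, identify the two adjacent copies of $\eta_p$, minimize over $\eta_p$, and repeat.

A *code* is a pair $(\pi,w)$, where $\pi=(\pi_0,\dots,\pi_k)$ has $\pi_0=0$, and $w$ is a nonnegative $k\times k$ matrix with zero diagonal. We require $w$ to be *balanced*: for each $a$, row $a$ and column $a$ have equal sums. The next lemma is the parametrization of [9] in our coordinates.

**Lemma 4.2.** *The tables of functions in $\mathcal P_k$ are exactly the arrays*

$$h(a,b)=\pi_b-\pi_a+\begin{cases}w\big((0,a]\times(a,b]\big),&a\le b,\\ w\big((a,k]\times(b,a]\big),&a\ge b,\end{cases}\tag{6}$$

*where $(\pi,w)$ is a code. The code is recovered by $\pi_b=h(0,b)$ and*

$$w(a,b)=h(a,b)+h(a-1,b-1)-h(a-1,b)-h(a,b-1),\qquad a\ne b.\tag{7}$$

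*It is integral if and only if $F-F(\mathbf 0)$ is integer-valued. Moreover, $|\pi_b|\le\|F\|$ and $w([k]^2)\le2\|F\|$.*

Both lemmas are proved in Appendix A.

### 4.2 A basic V-cycle

Let $\tau$ label the unit sides on the boundary of a cell $Q$. Define $E_Q(u,\tau)$ as the terms of (1) that involve only pixels of $Q\cap\Omega$, plus $\lambda|u(x)-\tau_e|$ for each side $e\subset\partial Q$ of a pixel $x\in Q\cap\Omega$. The exact boundary energy is $F_Q(\tau)=\min_uE_Q(u,\tau)$. We order its variables counterclockwise.

For a pixel, $F_Q\in\mathcal P_4$. To see this, start with the variable $u(x)$, attach the four edge terms by (a)–(c), and minimize over $u(x)$.

For a larger cell, $F_Q$ is obtained by gluing the two lower children, the two upper children, and then the two halves. This uses $\min_\eta(|u-\eta|+|\eta-u'|)=|u-u'|$ and the fact that adjacent rectangles traverse their common side in opposite directions. Hence $F_Q\in\mathcal P$ for all costs.

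If $Q$ has side $s$, then $\|F_Q\|\le4\lambda s$, however large the costs are. Its code thus contains a $4s\times4s$ matrix of nonnegative integers with sum at most $8\lambda s$. This is the origin of (2).

### 4.3 A general V-cycle

For $\delta>0$, we also coarsen the boundary and round the energy. The rounded function must stay in $\mathcal P$, so that it can be glued again. Let $\nu(\sigma)$ be the number of label changes in the cyclic sequence $\sigma$.

**Lemma 4.3.** *Let $k\ge4$ be a power of two, let $q\ge1$ be an integer, and put $\kappa=12\log^2(2k)$. Suppose that $F\in\mathcal P_k$ is integer-valued and that $q$ divides $F(\mathbf 1)-F(\mathbf 0)$. Then there is $R\in\mathcal P_k$ such that $R-R(\mathbf 0)$ takes values in $q\mathbb Z$ and*

$$F(\sigma)\le R(\sigma)\le F(\sigma)+\kappa q\,\nu(\sigma),\qquad \|R\|\le\|F\|+k\kappa q.$$

*Each entry of its code can be computed from the table of $F$ with polynomially many arithmetic operations in $k$, using $O(1)$ integers of $O(\log(k+q+\|F\|))$ bits.*

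The proof is in Appendix A.3.

Choose positive integers $t_j,q_j$ with

$$t_0=1,\qquad t_{j+1}\in\{t_j,2t_j\},\qquad t_{j+1}\mid2^j,\qquad q_j\le\lambda t_j.\tag{8}$$

Divide the boundary of $Q\in\mathcal T^j$ into $k_j=4\cdot2^j/t_j$ segments of length $t_j$, called *terminals*. Each terminal carries one label, which is used on all its unit sides. Let $\Lambda_j$ be the least multiple of $q_j$ that is at least $\lambda t_j+q_j$. Then $\Lambda_j\le3\lambda t_j$.

A terminal $a$ of a child of $Q$ is *outer* if it lies on $\partial Q$. In that case, $\hat a$ denotes the terminal of $Q$ containing it.

**Algorithm 1** (a V-cycle for the Potts model).

*Encoder.* Set $G_x=F_x$ for each pixel. For $j=0,\dots,J$ and each $Q\in\mathcal T^{j+1}$ with children $Q_1,\dots,Q_4$, do the following.

1. Fix an outer terminal $a_i$ of $Q_i$. Let $\rho_i\in[0,q_j)$ be the remainder of $G_{Q_i}(\mathbf 1)-G_{Q_i}(\mathbf 0)$ modulo $q_j$.
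2. If $q_j=1$, set $R_i=G_{Q_i}$. Otherwise obtain $R_i$ by applying Lemma 4.3 to $G_{Q_i}(\sigma)-\rho_i\sigma_{a_i}$ with $q=q_j$.
3. Compute

$$G_Q(\tau)=\sum_{i=1}^4\rho_i\tau_{\hat a_i}+\min_\sigma\Big\{\sum_{i=1}^4R_i(\sigma^i)+\Lambda_j\sum_{a\text{ outer}}|\sigma_a-\tau_{\hat a}|\Big\}.\tag{9}$$

Here $\sigma$ labels all terminals of the children, a shared terminal has one label, and $\sigma^i$ is the restriction to $Q_i$.

*Decoder.* On the coarsest cell, choose $\tau$ minimizing $G_Q$. Given the labels $\tau$ of a cell, choose a minimizer $\sigma$ in (9) and pass $\sigma^i$ to $Q_i$. At a pixel, choose $u(x)$ minimizing $E_x(u,\tau)$.

The penalties in (9) form functions of two or three variables, one for each terminal of $Q$. Gluing therefore shows that every $G_Q$ is an integer-valued function in $\mathcal P$.

**Proposition 4.4.** *Let $u^*$ minimize $E$, and put*

$$\varepsilon_j=12q_j\log^2(2k_j)\,\mathbf 1_{\{q_j>1\}}+4\lambda t_j\,\mathbf 1_{\{t_{j+1}>t_j\}}.$$

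*Under (8), the output of Algorithm 1 satisfies*

$$\mathbb E\,E(u)\le E^*+8\,\mathrm{Per}(u^*)\sum_{j=0}^J2^{-j}\varepsilon_j.$$

The proof is in Appendix A.4.

## 5 Realization as a network

### 5.1 On the choices of $t_j$ and $q_j$

For $\delta=0$, take $t_j=q_j=1$. Then every $\varepsilon_j$ vanishes.

For $\delta>0$, let $m_j$ be the least power of two that is at least $10\delta^{-1}(j+8)\log^2(j+8)$. Then $m_{j+1}\in\{m_j,2m_j\}$, and

$$\sum_{j\ge0}\frac1{m_j}\le\frac\delta{10}\int_7^\infty\frac{dx}{x\log^2x}\le\frac\delta{40}.$$

Set

$$\kappa_j=12\log^2(8m_j),\qquad t_j=\max\{1,2^j/m_j\},\qquad q_j=\max\Big\{1,\Big\lfloor\frac{\lambda2^j}{\kappa_jm_j}\Big\rfloor\Big\}.$$

These choices satisfy (8), and $k_j=4\min\{2^j,m_j\}$. If $t_{j+1}>t_j$, then $t_j=2^j/m_j$. Hence $\varepsilon_j\le5\lambda2^j/m_j$. In both cases, Proposition 4.4 gives

$$\mathbb E\,E(u)\le E^*+\delta\lambda\,\mathrm{Per}(u^*)\le(1+\delta)E^*.\tag{10}$$

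### 5.2 On the solution of (9)

We show that the work at a cell of level $j$ takes $O(W_j)$ bits of memory and time polynomial in $W_j$.

Let $p,M\ge1$. A list of $p$ nonnegative integers with sum at most $M$ can be stored in $O(\log\binom{p+M}p)$ bits. If $M\ge p$, write the entries in a self-delimiting binary form. If $M<p$, write instead the gaps between the positions of successive units. Concavity of the logarithm gives the bound, and the list can be read and written sequentially.

By Lemma 4.2, the code of an integer-valued $F\in\mathcal P_k$ with $\|F\|\le M$ therefore occupies

$$O\Big(\log\binom{k^2+2M}{k^2}+k\log(2M)\Big)\tag{11}$$

bits. Tables are never stored. An entry is recomputed from (6) by scanning the code. An operation of Lemma 4.1 is performed by producing the entries (7) of the new code one at a time.

For $Q\in\mathcal T^{j+1}$, we store the four pairs $(\hat a_i,\rho_i)$ and the code of the minimum in (9), divided by $q_j$. This code is integral. Additive constants are not passed on, since they affect neither the rounding nor the minimizers. At a pixel, only $g$ clipped to $[-4\lambda-1,4\lambda+1]$ and the indicator of $\Omega$ are needed.

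From (9),

$$\|G_Q\|\le8(2^j/t_j)\Lambda_j+4q_j\le14\lambda2^{j+1}.$$

Also $\|G_x\|\le4\lambda$. Lemma 4.3 and the choice of $q_j$ now give $\|R_i\|=O(\lambda2^j)$. By Lemma 4.1, every function formed while evaluating the minimum in (9) satisfies the same bound. After division by $q_j$, all these functions have integral codes, with

$$k=O(\min\{2^j,m_j\}),\qquad M=O(\lambda2^j/q_j)=O(\min\{\lambda2^j,\kappa_jm_j\}).$$

For $\delta=0$, the second entry in each minimum is omitted.

Only $O(1)$ codes, $O(k)$ labels and $O(1)$ integers of $O(\log(\lambda2^{j+1}))$ bits are held at a time. By (2), $s\log(2\lambda s)=O(B_\lambda(s))$. Thus (11) bounds the memory by $O(B_\lambda(2^j))$. For $\delta>0$, it also bounds it by $O(m_j\log^3m_j+\log(2\lambda))$. The memory is therefore $O(W_j)$, and $W_{j+1}\asymp W_j$.

In the decoder, $\tau$ is fixed, so the penalties in (9) are affine in $\sigma$. Lemma 4.1 computes the minimum with any set of labels prescribed, provided that we track the changes in the value at $\mathbf 0$. A minimizer is found by deciding one label at a time. On the coarsest cell, we first enumerate the at most 16 labelings of the terminals $\hat a_i$ and then proceed in the same way. All steps take time polynomial in $W_j$.

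### 5.3 On the ReLU layers

A computation on bits in space $S$ and time $T\ge S$ can be carried out by a one-tape Turing machine in space $O(S)$ and time polynomial in $T$. Represent each tape cell by a one-hot vector recording its symbol and, if the head is present, the machine state.

The next vector of a cell depends on three current vectors. Each coordinate is a sum of mutually exclusive conjunctions, and a conjunction of bits $a,b,d$ equals $\mathrm{ReLU}(a+b+d-2)$. One step thus takes two layers of width $O(S)$. Halting configurations are left fixed, and the integer parameters of the level are supplied through biases.

At the input, two ReLUs clip $g$ and shift it to a nonnegative integer. Its digits are extracted successively with

$$\mathbf 1_{\{y\ge a\}}=\mathrm{ReLU}(y-a+1)-\mathrm{ReLU}(y-a),\qquad y,a\in\mathbb Z.$$

## 6 Relations of Algorithm 1 to existing networks

### 6.1 Relations to UNet

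In Algorithm 1, the encoder eliminates interior variables and the decoder substitutes back. The skip connections supply the energies needed for this substitution.

The elimination rule (5) is itself a constant number of ReLU layers, since $\min\{a,b\}=a-\mathrm{ReLU}(a-b)$. Applied to full tables, it would use order $k_j^2$ channels. Sections 5.2 and 5.3 allow it to act on compressed codes.

Up to logarithmic factors, the optimal width grows by a factor of four per level until $2^j\approx\lambda$, and by a factor of two afterwards. It stops growing when it reaches $1/\delta$. For fixed $\lambda$, this is the capped doubling profile of [4].

### 6.2 Relations to networks with several cycles

With finitely supported kernels, frozen normalization and finite precision, a PottsMGNet with $K$ time steps is a network with $K$ cycles. Any copy of the input used on a coarse level counts toward the width of that level.

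Theorem 3.2(3) therefore applies when such a network is fed the costs. More generally, for bounded reach and a width bounded in bits, accuracy $\delta$ at all resolutions requires at least order $\delta^{-1/3}$ cycles. This is a worst-case statement, and it does not conflict with the experiments in [5].

### 6.3 Relations to networks with real features

A lower bound also holds without any limit on precision, provided that the encoder is continuous.

**Proposition 6.1.** *Allow real nonnegative costs. Consider a deterministic single V-cycle of reach $r$, with a fixed shift, whose features $v^j(Q)\in\mathbb R^{c_j}$ depend continuously on the costs. Suppose that $E(u)\le(1+\delta)E^*$ for all inputs, where $0\le\delta\le1/400$. Then $c_j\ge c\,(2r+1)^{-2}\min\{4^j,1/\delta\}$ whenever $40(2r+1)2^j\le n$.*

The proof is in Appendix C.4.

## 7 Conclusion

A single encoder–decoder pass can act as a direct solver for the planar two-phase lattice Potts model with integer data. For bounded reach, we determined its optimal width at all but the coarsest few levels, up to a constant in the exact case and up to polylogarithmic factors for small relative error.

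Our networks are constructed rather than trained, and their depth is polynomial in their width. We do not know whether the factor $j+1$ and the logarithms of $j$ in $W_j$ can be removed for $\delta>0$.

# Appendix

## A Elimination and rounding of boundary energies

### A.1 Proof of Lemma 4.1

We use two facts about a feasible system of difference constraints. First, the maximum of $\psi_b-\psi_a$ is the shortest path distance from $a$ to $b$ in the constraint graph. Second, if the bounds $h$ satisfy the triangle inequality, projecting out a variable amounts to deleting its row and column. Indeed, a solution on the other indices extends by $\psi_b=\min_{a\ne b}(\psi_a+h(a,b))$.

All four operations preserve submodularity.

In (a), adding an affine function translates $\mathcal B(F)$. Rotation preserves arcs, and by (4) the new entries are old entries corrected by $0$ or $\pm h(0,k)$.

In (b), the base polytope is a product, and each interval sum splits between its two factors.

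In (c), the image of $\mathcal B(F)$ under $z\mapsto(z_1,\dots,z_{k-2},z_{k-1}+z_k)$ lies in the new base polytope and contains all its greedy vectors. The two sets are therefore equal. In terms of partial sums, this map projects out $\psi_{k-1}$.

For (d), submodularity gives

$$\alpha^-\le F(\sigma,1)-F(\sigma,0)\le\alpha^+.$$

For real $\alpha$ with $\alpha^-\le\alpha\le\alpha^+$, define

$$F_\alpha(\sigma)=\min\{F(\sigma,0),F(\sigma,1)-\alpha\}.$$

Then $F_{\alpha^-}=F(\cdot,0)$ and $F_{\alpha^+}=F(\cdot,1)-\alpha^+$. For the median $\alpha$, we have $\min\{F(\cdot,0),F(\cdot,1)\}=F_\alpha+\min\{\alpha,0\}$.

Since $F_\alpha(\mathbf 0)=F(\mathbf 0)$ and $F_\alpha(\mathbf 1)=F(\mathbf 1)-\alpha$, the definition of the base polytope gives

$$\mathcal B(F_\alpha)=\{z':(z',\alpha)\in\mathcal B(F)\}.$$

So we add the constraint $\psi_k-\psi_{k-1}=\alpha$ and project out $\psi_k$. The new system is feasible, so it has no negative cycle. A simple path uses at most one of the two new edges, which proves (5).

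The claims about $\|\cdot\|$ follow from these descriptions of the polytopes. ∎

### A.2 Proof of Lemma 4.2

Let $z^a$ be the greedy vector of $F$ for the order $a+1,\dots,k,1,\dots,a$, so that $z^k=z^0$. Passing from $z^{a-1}$ to $z^a$ moves $a$ from the first place to the last. By submodularity, no other coordinate decreases. Hence, with $e_b$ the standard basis vectors,

$$z^a-z^{a-1}=\sum_{b\ne a}w(a,b)(e_b-e_a),\qquad w(a,b)\ge0.\tag{12}$$

Summing over $a$ shows that $w$ is balanced. Its $a$-th row sum is $z_a^{a-1}-z_a^a$, so $w([k]^2)\le2\|F\|$.

By (4), $h(a,b)=z^a((a,b])$ for $a\le b$, and $h(a,b)=-z^a((b,a])$ for $a\ge b$. Put $\pi_b=z^0((0,b])$. Summing (12) over $(0,a]$ in the first case, and over $(a,k]$ in the second, gives (6). Since $z_b^a=h(a,b)-h(a,b-1)$, we also get (7).

For the converse we use Fujishige's theorem [21, Theorem 2.5]. Two sets *cross* if they intersect, neither contains the other, and their union is not $[k]$. Suppose that a family of sets contains $I\cap I'$ and $I\cup I'$ whenever its members $I,I'$ cross, and that $f$ satisfies the submodular inequality on all such pairs. The theorem says that

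$$\{z:z(I)\le f(I)\text{ for all }I\text{ in the family},\ z([k])=T\},$$

if nonempty and bounded, is the base polytope of a submodular function.

Given a code, define $z^0_b=\pi_b-\pi_{b-1}$, and define $z^a$ by (12). Balance gives $z^k=z^0$, so we may read indices modulo $k$. For a proper nonempty arc $I$ starting at $a+1$, put $f(I)=z^a(I)$. Put $T=\pi_k$.

By (12), $z^i(I)-z^{i-1}(I)$ is nonpositive for $i\in I$ and nonnegative otherwise. Thus $f(I)=\max_iz^i(I)$. The polyhedron contains every $z^i$, and every arc bound is attained. It is bounded because singletons are arcs.

Crossing arcs can be written as $I=(a,b]$ and $I'=(a',b']$ with $a<a'<b<b'<a+k$. Their union and intersection are arcs, and

$$f(I)+f(I')-f(I\cap I')-f(I\cup I')=(z^{a'}-z^a)((b,b'])=w\big((a,a']\times(b,b']\big)\ge0.$$

Fujishige's theorem now gives $F\in\mathcal P_k$ with table (6).

Finally, difference systems with integer bounds and $\psi_0=0$ have integer vertices. The integrality claim follows from (3), (4), (6) and (7). ∎

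### A.3 Proof of Lemma 4.3

Let $(\pi,w)$ and $h$ be the code and table of $F/q$. Note that $\pi_k$ is an integer. Put $e=\log^2(2k)$.

*Step 1: rounding the matrix.* For a dyadic interval $D\subset[k]$, let $U_D(b)=w(D\times(0,b])$. We construct nondecreasing integer sequences $\tilde U_D$ with $\tilde U_D(0)=0$. Start with $\tilde U_{[k]}=\lfloor U_{[k]}\rfloor$.

Let $D',D''$ be the halves of $D$. Let $\omega$ be the piecewise linear function through the points $(U_D(b),U_{D'}(b))$, extended by constants. Both $\omega$ and $\mathrm{id}-\omega$ are nondecreasing and 1-Lipschitz. Define

$$\tilde U_{D'}=\lfloor\omega(\tilde U_D)\rfloor,\qquad\tilde U_{D''}=\tilde U_D-\tilde U_{D'}.$$

For integers $y\le y'$, we have $0\le\lfloor\omega(y')\rfloor-\lfloor\omega(y)\rfloor\le y'-y$. So both sequences are nondecreasing. Their uniform errors exceed that of $\tilde U_D$ by at most one. Hence all errors are at most $\log(2k)$.

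Set $\tilde w(a,b)=\tilde U_{\{a\}}(b)-\tilde U_{\{a\}}(b-1)\ge0$. An interval $(0,a]$ is a disjoint union of at most $\log(2k)$ dyadic intervals. Therefore

$$\big|(\tilde w-w)((0,a]\times(0,b])\big|\le e.$$

On any rectangle, the error is at most $4e$.

*Step 2: restoring a code.* For $1\le a<k$, the imbalance

$$\Delta_a=\tilde w((0,a]\times[k])-\tilde w([k]\times(0,a])$$

satisfies $|\Delta_a|\le2e$. Add $|\Delta_a|$ to entry $(a+1,a)$ if $\Delta_a>0$, and to entry $(a,a+1)$ otherwise. This balances the matrix. Then add $4e+1$ to both entries, and delete the diagonal. Set $\tilde\pi=\lceil\pi\rceil$, and let $\tilde h$ be the table of the resulting integral code.

For $0<a<k$ and $b\ne a$, the rectangle in (6) contains no diagonal entry and exactly one entry adjacent to the diagonal. For $a\in\{0,k\}$, it is empty and $\tilde\pi_a=\pi_a$. In all cases,

$$0\le\tilde h-h\le10e+2\le\kappa.$$

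Let $R$ have table $q\tilde h$ and satisfy $R(\mathbf 0)=F(\mathbf 0)$. Then $\mathcal B(F)\subset\mathcal B(R)$, so $F\le R$. The bound on $\|R\|$ follows from the entries $(i-1,i)$ and $(i,i-1)$ of the tables.

*Step 3: the error for an arbitrary labeling.* Let $\tilde z\in\mathcal B(R/q)$ maximize $\tilde z\cdot\sigma$, and let $\tilde\psi$ be its partial sums. Define $\psi_b=\min_a(\tilde\psi_a+h(a,b))$. Then $\tilde\psi_b-\kappa\le\psi_b\le\tilde\psi_b$. By the triangle inequality, the increments of $\psi$ form a point $z\in\mathcal B(F/q)$.

On each run of ones in $\sigma$, the sum of $\tilde z$ exceeds that of $z$ by at most $\kappa$. A nonconstant $\sigma$ has at most $\nu(\sigma)$ such runs. For constant $\sigma$, we have $R(\sigma)=F(\sigma)$. This proves the upper bound.

To compute $\tilde U_D(b)$, descend the dyadic tree and retain only the current interval and value. Each evaluation of $\omega$ is a search over $b$, with the required sums of $w$ recomputed from (7). The other entries are obtained from sums of such values. This gives the computational claim. ∎

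### A.4 Proof of Proposition 4.4

We first show that decoding any labels $\tau$ of $Q$ gives $E_Q(u,\tau)\le G_Q(\tau)$. For a pixel, equality holds. For $Q\in\mathcal T^{j+1}$, let $\sigma$ be the chosen minimizer in (9), and put $D=\sum_{a\text{ outer}}|\sigma_a-\tau_{\hat a}|$. The triangle inequality, induction and Lemma 4.3 give

$$\begin{aligned}E_Q(u,\tau)&\le\sum_iE_{Q_i}(u,\sigma^i)+\lambda t_jD\\&\le\sum_i\big(R_i(\sigma^i)+\rho_i\sigma_{a_i}\big)+\lambda t_jD\\&\le\sum_i\big(R_i(\sigma^i)+\rho_i\tau_{\hat a_i}\big)+(\lambda t_j+q_j)D\le G_Q(\tau).\end{aligned}$$

In particular, $E(u)\le\min G_Q$ for the coarsest cell $Q$.

Next, extend $u^*$ by reflection across the sides of the image to a $2n$-periodic function $\bar u$ on $\mathbb Z^2$. It has $4\,\mathrm{Per}(u^*)$ disagreeing adjacent pairs per period. Give each terminal the label $\tau^*$ equal to the value of $\bar u$ at its left or lower endpoint. A unit side then has the label of one of its two pixels, so

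$$\sum_xG_x(\tau^*)\le\sum_xE_x(\bar u,\tau^*)=E^*.$$

Let $\nu_Q$ count the unit segments of $\partial Q$ whose endpoints have different values of $\bar u$. The chosen endpoints of the terminals occur in cyclic order, possibly with repetitions. Hence $\nu(\tau^*|_Q)\le\nu_Q$.

Insert $\sigma=\tau^*$ in (9). If $q_j>1$, rounding adds at most $12q_j\log^2(2k_j)\nu_{Q_i}$ for child $Q_i$.

An outer terminal $a$ can disagree with $\hat a$ only if it is the second half of $\hat a$ and $\bar u$ changes along the first half. By (8), both halves belong to the same child. So $Q_i$ has at most $\nu_{Q_i}$ disagreements. Each costs at most $\Lambda_j+q_j\le4\lambda t_j$, including the change in the remainder term. Therefore

$$G_Q(\tau^*)\le\sum_i\big(G_{Q_i}(\tau^*)+\varepsilon_j\nu_{Q_i}\big).$$

Summing over the cells yields

$$E(u)\le E^*+\sum_{j=0}^J\varepsilon_j\sum_{Q\in\mathcal T^j}\nu_Q.$$

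For $j\le J$, a given unit segment lies on a line of $\mathcal T^j$ with probability $2^{-j}$. Modulo the period, it is then counted twice. Thus $\mathbb E\sum_{Q\in\mathcal T^j}\nu_Q=8\cdot2^{-j}\mathrm{Per}(u^*)$. ∎

## B Images that require wide levels

### B.1 Locality

Fix $j$, and put $d=(2r+1)2^j$ and $s=8Kd$. The hypothesis of Theorem 3.2 says that $5s\le n$.

For a square $A$ of side $s$, the *message* $Z$ consists of the features $v^j(Q)$, in all cycles, on the cells within distance $s$ of $A$. There are at most $(26K(2r+1))^2$ such cells. For fixed random choices, $Z$ therefore has at most

$$CK^3(2r+1)^2\beta_j\tag{13}$$

bits.

**Lemma B.1.** *For fixed random choices, the output at distance greater than $s$ from $A$ is determined by $Z$ and the data outside $A$. If $K=1$, then $Z$ depends only on the data within distance $2s$ of $A$. The same statements hold in three dimensions.*

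*Proof.* In one cycle, $v^i(Q)$ depends on data within distance $r(2^{i+1}-1)$ of $Q$. This proves the second assertion.

The cells of level $i$ whose decoder features are used by $\bar v^0(x)$ lie entirely within distance $(r+1)(2^i-1)$ of $x$. Hence $\bar v^0(x)$ is determined by the whole of $v^j$ and the data within distance $d$ of $x$.

Suppose that the data of cycle $l$ are known at distance greater than $(l-1)d$ from $A$. They determine $v^j$ on cells at distance greater than $ld$, and $Z$ supplies the other values. So $\bar v^0$ is known at distance greater than $ld$. Induction on $l$ finishes the proof. ∎

### B.2 A test for nearly optimal segmentations

Let $\Gamma$ be a rectangle of pixels that does not touch the border of $\Omega$. Set $g_1=0$ on $\Gamma$ and $g_1=4\lambda$ elsewhere. Let $g_0=M\ge0$ be supported in $\Gamma$; we call it the *mass*. For $S\subset\Gamma$, put

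$$\Phi(S)=\lambda\,\mathrm{Per}(\mathbf 1_S)-M(S).$$

Then $E(\mathbf 1_S)=M(\Gamma)+\Phi(S)$. Setting labels outside $\Gamma$ to zero does not increase the energy. Consequently $E^*\le M(\Gamma)$, and $S=\{u=1\}\cap\Gamma$ satisfies

$$\Phi(S)-\min\Phi\le E(u)-E^*.$$

If several nonadjacent rectangles are used in place of $\Gamma$, the same inequality holds with the left side summed over them.

**Lemma B.2.** *Suppose that $\Gamma$ contains $t\ge1$ test pixels, each of mass at least $\lambda$. Let $t(P)$ count those in $P$. Suppose that some rectangle in $\Gamma$ has $\Phi(P)=\varphi$, and that every rectangle $P\subset\Gamma$ satisfies one of the following:*

1. *$\Phi(P)\ge\lambda t(P)$;*
2. *$P$ contains all test pixels and $\Phi(P)\ge\varphi$.*

*Let $0<\mu\le\min\{|\varphi|,\lambda t/2\}$ and $\Phi(S)<\min\Phi+\mu$. Then $S$ contains more than half of the test pixels if $\varphi<0$, and fewer than half if $\varphi>0$.*

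*Proof.* We use the rectangle merging argument from bootstrap percolation [22]. Replace each connected component of $S$ by its bounding rectangle. As long as two rectangles intersect, replace them by their joint bounding rectangle. Neither step increases the sum of the perimeters. We obtain disjoint rectangles $P_i$ covering $S$, with

$$\Phi(S)\ge\sum_i\Phi(P_i)+M\Big(\bigcup_iP_i\setminus S\Big).$$

If $\varphi>0$, all terms are nonnegative and $\Phi(S)<\mu\le\varphi$. Every $P_i$ is then of type 1, so $\lambda\sum_it(P_i)<\lambda t/2$.

If $\varphi<0$, then $\Phi(S)<\varphi+\mu\le0$. Some $P_i$ is not of type 1. It contains all test pixels, so by disjointness it is the only one. The missing mass is therefore less than $\mu$, and $S$ misses fewer than $t/2$ test pixels. ∎

### B.3 Images that read a matrix

After a translation, let $\Gamma=[0,4s]^2$ and $A=(3s,4s]^2$. Place on $A$ any nonnegative mass whose row and column sums are at most $2\lambda$. Write

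$$H(a,b)=M\big((3s,a]\times(3s,b]\big).$$

A *query* consists of $(a,b)\in A$ and a threshold $0\le\Theta\le2\lambda s$. Write $\Theta=\sum_{s<x\le2s}\theta_x$ with $0\le\theta_x\le2\lambda$, using integers if $\Theta$ is an integer. Outside $A$, the mass vanishes except as follows:

| Pixels | Mass |
|---|---|
| $(0,0)$ | $4\lambda$ |
| $(x,0)$ with $0<x\le s$, the test pixels | $\lambda$ |
| $(x,0)$ with $s<x\le2s$ | $2\lambda-\theta_x$ |
| $(x,0)$ with $2s<x\le a$ | $2\lambda$ |
| $(0,y)$ with $0<y\le b$ | $2\lambda$ |
| $(x,x)$ with $2s<x\le3s$ | $\lambda$ |

The total mass is at most $20\lambda s$. We check that Lemma B.2 applies with

$$t=s,\qquad\varphi=\Theta-H(a,b).\tag{14}$$

A rectangle pays $2\lambda$ in perimeter for each row and each column. Call the mass off the axes *inner*. Its row and column sums are at most $2\lambda$.

A rectangle that omits the origin meets at most one axis. If it meets the horizontal axis, its rows pay for the inner mass, and its columns pay for the axis mass with a surplus of at least $\lambda t(P)$. Otherwise $t(P)=0$, and we exchange rows and columns. In both cases, it is of type 1.

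For $P=[0,x]\times[0,y]$, we have

$$\Phi(P)=\sum_{i=1}^x(2\lambda-M(i,0))+\sum_{i=1}^y(2\lambda-M(0,i))-M\big((0,x]\times(0,y]\big).$$

If $x\le2s$, there is no inner mass, and $P$ is of type 1. If $x>2s$, deleting columns beyond $a$ and rows beyond $b$ does not increase $\Phi$. Hence

$$\Phi(P)\ge\lambda s+\Theta-(\lambda s+H(a,b))=\varphi,$$

with equality at $(x,y)=(a,b)$. This verifies (14).

The query changes only data on the axes, which are at distance greater than $2s$ from $A$. By Lemma B.1, for $K=1$ and fixed random choices, *the message is independent of the query, and the test labels are determined by the message and the query*.

### B.4 Images with parallel strips

Let $2\le N\le s/4$ and $t=\lfloor s/N\rfloor-1$. Then $t\ge s/(2N)$ and $t\ge3$. Stack $N$ strips, each with $2s+1$ columns and $t$ rows, separated by single rows. The separating rows have $g_1=4\lambda$.

Given bits $X_1,\dots,X_N$, add the following masses to strip $i$:

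- $\lambda$ on each pixel of its top and bottom rows;
- $\lambda$ on each pixel of its left column, whose pixels are the test pixels;
- $2\lambda X_i$ on each pixel of its right column.

The right columns lie in a square $A$ of side $s$ at distance $2s$ from the test pixels. The total mass is at most $8\lambda sN$.

The whole strip has $\Phi=\varphi_i:=\lambda t(1-2X_i)$. Every other rectangle in it is of type 1. To see this, let it have $\ell$ columns and $t'$ rows. The term $2\lambda\ell$ pays for the top and bottom masses. If the rectangle reaches at most one end, $2\lambda t'$ pays for that end and leaves at least $\lambda t(P)$. If it reaches both ends, it omits the top or the bottom row, so

$$\Phi(P)\ge\lambda(2s+1)+2\lambda t'-3\lambda t'\ge\lambda t'.$$

Lemma B.2 thus applies to each strip with $\mu=\lambda t/2$.

## C Proof of theorems

### C.1 Proof of Theorem 3.1

Use Algorithm 1 with the parameters of Section 5.1. It is $\delta$-accurate by (10).

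For $j\ge1$, let $v^j(Q)$ contain the stored form of $G_Q$ and copies of the stored forms for its four children. At level zero, retain the code of $G_x$, the digits of the clipped cost and the indicator of $\Omega$. The strided convolution concatenates the stored forms of four children.

For $j\ge1$, let $\bar v^j(Q)$ contain the terminal labels of the four children. The transposed convolution delivers to each child its own labels. The skip connection provides everything else needed for the next decoding step.

By Section 5.2, the computation at a cell of level $j$ uses $O(W_j)$ bits and polynomial time. By Section 5.3, it is realized by $1\times1$ ReLU layers of the stated width and depth. Only the coarsest level is treated differently, and the parameters of the other levels do not involve $n$. ∎

### C.2 Proof of Theorem 3.2

*Part 1.* There are countably many inputs, so we may fix the random choices so that the output is always optimal.

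In Section B.3, place on $A$ twice a nonnegative integer matrix with row and column sums at most $\lambda$. For two distinct matrices, some value $H(a,b)$ differs by at least two. Choose $\Theta$ one larger than the smaller value. By (14) and Lemma B.2 with $\mu=1$, this query produces different test labels for the two matrices. Their messages must therefore differ.

If $\lambda\ge s$, all matrices with entries in $\{0,\dots,\lfloor\lambda/s\rfloor\}$ are allowed. There are $(1+\lfloor\lambda/s\rfloor)^{s^2}$ of them.

If $\lambda<s$, put $\ell=\lfloor s/\lambda\rfloor$. Take a $\lambda\times\lambda$ array of $\ell\times\ell$ blocks, each zero or a permutation matrix, and pad it with zeros. There are $(1+\ell!)^{\lambda^2}$ such matrices.

By (2), the logarithm of either count is at least $cB_\lambda(s)\ge cB_\lambda(2^j)$. Now apply (13).

*Part 2.* We place $N$ *sites* in $A$, in one of two ways.

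- If $2\le N\le s$, take $N$ consecutive diagonal runs of $\lfloor s/N\rfloor$ pixels. Put $\mu=\lambda\lfloor s/N\rfloor$.
- If $N=\ell s$ with $2\le\ell\le\min\{s,\lambda\}$, take the single pixels $(x,y)$ with $(y-x)\bmod s<\ell$. Put $\mu=\lfloor\lambda/\ell\rfloor$.

In both cases, $\lambda s/(2N)\le\mu\le\lambda s/2$. Choose the largest allowed $N$ that is less than $1/(160\delta)$. Since $\delta\le1/400$, it exists, and

$$N\ge c\min\{s^2,\lambda s,1/\delta\}.$$

Let $X_1,\dots,X_N$ be independent fair bits. Order the sites lexicographically, and spread mass $2\mu X_i$ evenly over site $i$. The masses are integers, and the row and column sums are at most $2\lambda$.

We argue as for the augmented indexing problem [23]. If $(a,b)$ is the last pixel of site $i$, then $H(a,b)=H_0+2\mu X_i$, where $H_0$ depends only on the earlier bits. Use the threshold $\Theta=H_0+\mu$. By Lemma B.2, the majority test label equals $X_i$ unless $E(u)-E^*\ge\mu$. By Markov's inequality, that event has probability at most

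$$20\delta\lambda s/\mu\le40\delta N\le1/4.$$

Let $\zeta$ denote all random choices of the network, and let $\mathsf H$ denote entropy. The message is the same for all queries. So $X_i$ can be guessed from $Z$, $\zeta$ and the earlier bits with error probability at most $1/4$. Fano's inequality and the chain rule give

$$\mathsf H(X\mid Z,\zeta)=\sum_i\mathsf H(X_i\mid X_1,\dots,X_{i-1},Z,\zeta)\le0.82N.$$

Hence $\mathsf H(Z\mid\zeta)\ge0.18N$, and (13) proves the claim.

*Part 3.* Use the strips of Section B.4 with independent fair bits and

$$N=\big\lfloor\min\{s/4,\ 1/(128\delta)\}\big\rfloor.$$

Each strip whose test labels do not have strict majority $X_i$ contributes at least $\lambda t/2$ to $E(u)-E^*$. The expected number of such strips is at most

$$\frac{8\delta\lambda sN}{\lambda t/2}\le32\delta N^2\le\frac N4.$$

The data outside $A$ are fixed, so all test labels are determined by $Z$ and $\zeta$. Fano's inequality and concavity of the binary entropy give $\mathsf H(X\mid Z,\zeta)\le0.82N$. Again $\mathsf H(Z\mid\zeta)\ge0.18N$, and (13) finishes the proof. ∎

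### C.3 Proof of Theorem 3.3

Fix the random choices as in Part 1 above, and keep $s=8(2r+1)2^j$.

Let $D$ be a set of interior voxels, and orient each adjacent pair in $D$. Set $g=6\lambda+1$ outside $D$, so that every minimizer vanishes there. For $x\in D$, set

$$g(x)=\lambda\big(\mathrm{outdeg}(x)-\mathrm{indeg}(x)-\#\{\text{neighbors of }x\text{ outside }D\}\big)+\gamma(x),$$

where $\gamma$ is integer-valued. Take $g_1,g_0$ to be the positive and negative parts of $g$. For labelings that vanish outside $D$,

$$E(u)=\text{const}+2\lambda\sum_{x\to y}\max\{u(x)-u(y),0\}+\sum_{x\in D}\gamma(x)u(x).$$

Let $a,b,l$ range over the integers strictly between $3s$ and $4s$, with $a,b$ even and $l\equiv2\pmod4$. There are at least $s^3/64$ triples. Given a bit $X_{abl}$ for each triple, let $D$ consist of:

- the rods $[1,4s]\times\{b\}\times\{l-1\}$, oriented by increasing first coordinate;
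- the rods $\{a\}\times[1,4s]\times\{l+1\}$, oriented by decreasing second coordinate;
- the voxels $(a,b,l)$ with $X_{abl}=1$, with both vertical pairs oriented upward.

There are no other adjacent pairs in $D$. The bits affect only costs in the cube $A=(3s,4s]^3$.

To query a triple, put $\gamma=-1$ at $x=(1,b,l-1)$, put $\gamma=2$ at $y=(a,1,l+1)$, and put $\gamma=0$ elsewhere. There is a directed path from $x$ to $y$ exactly when $X_{abl}=1$.

Drop the constant in the energy. The minimum among labelings with $u(x)=0$ is zero. If there is no path, the indicator of the set reachable from $x$ has energy $-1$. If there is a path, every labeling with $u(x)=1$ has energy at least $1$. Thus every minimizer has $u(x)=1-X_{abl}$.

The query changes only data at distance greater than $2s$ from $A$. By Lemma B.1, the message determines all the bits. It comes from at most $(26(2r+1))^3$ cells, which proves the theorem. ∎

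### C.4 Proof of Proposition 6.1

Use the sites of Section C.2, with real values $0\le X_i\le1$. Since masses may be real, the second arrangement is available for every $2\le\ell\le s$, with $\mu=\lambda/\ell$. The largest allowed $N<1/(160\delta)$ now satisfies $N\ge c\min\{s^2,1/\delta\}$.

Suppose that the message has fewer than $N$ real coordinates. By the Borsuk–Ulam theorem, two opposite points $X$ and $\mathbf 1-X$ on the boundary of the unit cube have the same message. The mass of some site differs by $2\mu$ between them.

The mass of a site is a signed sum of at most four values of $H$. Hence some $H(a,b)$ differs by at least $\mu/2$. Take $\Theta$ halfway between its two values. In (14), the two values of $\varphi$ have opposite signs and magnitude at least $\mu/4$.

Both outputs have excess energy at most $20\delta\lambda s<\mu/4$. By Lemma B.2, their test labels differ. This contradicts Lemma B.1. Therefore $(26(2r+1))^2c_j\ge N$. ∎
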